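# Attainable Terminal Distributions Under Uniformly Elliptic Control in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which laws on $\mathbb R^d$ can be prescribed for a controlled surplus at a fixed date. The surplus starts from a deterministic point, its drift is bounded, and its covariance rate is bounded above and below. The bounds may depend on the target.

In every dimension, a law is attainable if and only if it satisfies a Gaussian tail bound, a three-ball inequality with a subquadratic exponent, and a corridor condition of John type. No density is assumed. Every attainable law is reached by a feedback control without drift.

It follows that attainability is preserved by bi-Lipschitz maps. A density $e^{-V}$, where $V$ has a bounded Hessian, is attainable exactly when $|\nabla V|$ grows linearly. Up to affine maps, the attainable laws are the terminal laws of $d$ insurers who use non-degenerate proportional risk sharing and bounded dividend rates.

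**Keywords**: reinsurance, dividends, distributional constraints, uniformly elliptic martingales, doubling measures, John condition.

**2020 MSC**: 93B03, 60G44, 91G05, 35K10

## 1 Introduction

An insurer who prescribes the distribution of the terminal surplus fixes all its law-invariant risk measures at once. Colaneri, Eisenberg and Salterini [4] optimise dividends and proportional reinsurance under such a constraint. Their target is a one-dimensional normal law, and they name non-normal targets as a subject for further research. Before optimising, one has to know which targets can be reached. This paper answers that question for any number of business lines, when the control acts in continuous time and never removes the risk completely.

Several partial answers are known. Acciaio, Garcia Flores, Marini and Pammer [1] prescribe the law of a surplus with jumps, assuming that it is an increasing 1-Lipschitz image of the uncontrolled law. For a one-dimensional martingale whose volatility is only bounded above, the question is one of Skorokhod embedding in bounded time. Ankirchner, Hobson and Strack [2] give necessary conditions and, separately, sufficient conditions for it.

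With two-sided bounds, the terminal laws include the transition probabilities of all uniformly parabolic equations in non-divergence form. Fabes and Kenig [7] showed that these can be singular. Safonov and Yuan [11] proved that they have a doubling property. We know of no published description of the whole class.

Theorem 2.2 gives such a description. Local doubling and two-sided Gaussian bounds are not enough, as Example 5.3 shows. The mass in the tails must decay in a scale-invariant way, and every distant ball must be joined to the centre by a widening corridor of sufficient mass. In one dimension the corridor is forced to follow an interval. In higher dimensions it may wind, and the control has to carry mass along it with little leakage.

We borrow the barrier method of Krylov and Safonov [9], the posterior-mean martingale of stochastic localisation [5, 6], and Figalli's superposition principle [8]. The corridor condition is modelled on John domains [10]. The gain in the exponent of the three-ball inequality is analogous to the reverse Hölder effect used for Hamilton–Jacobi equations in [3].

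Section 2 states the result. Section 3 proves that the conditions are necessary, and Section 4 constructs the control. Section 5 contains explicit criteria and the insurance application, and Section 6 concludes.

## 2 Attainable Target Distributions

We fix $d\ge1$ and a horizon $T>0$. On a filtered probability space with a $d$-dimensional Brownian motion $W$, consider
$$X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u,\qquad |b|\le K,\quad K^{-1}I\le\sigma\sigma^\top\le KI .\tag{1}$$
Here $X_0$ is deterministic and $b,\sigma$ are progressively measurable.

**Definition 2.1.** A probability measure $\nu$ on $\mathbb R^d$ is *attainable* if $X_T\sim\nu$ for some process (1) and some $K<\infty$.

Write $B(x,r)$ for the open ball and $\langle x\rangle=1+|x|$. For $\nu$ of full support and $p>0$, put
$$\psi(x,r)=-\log\nu(B(x,r)),\qquad N(x,r)=\psi(x,r)-\psi(x,2r),$$
$$\Psi(z,r)=\sup_{0<\varrho\le r}\big[\psi(z,\varrho)-p\log(r/\varrho)\big].$$
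Thus $N\ge0$ is the doubling index. An upper bound on $\Psi(z,r)$ is a power-type lower bound for the masses of all smaller balls around $z$. We shall often use
$$0\le\psi\le\Psi,\qquad \Psi(z,r')\le\Psi(z,r)+p\log(r/r')\quad\text{for }r'\le r.\tag{2}$$

**Theorem 2.2.** For a probability measure $\nu$ on $\mathbb R^d$, the following are equivalent.

1. $\nu$ is attainable.
2. $\nu$ is the law of $X_T$ for the unique strong solution of $dX_t=\sigma(t,X_t)\,dW_t$ started at the mean of $\nu$. Here $\sigma$ is Borel, $K^{-1}I\le\sigma\sigma^\top\le KI$ for some $K$, and $\sigma$ is Lipschitz in space on compact subsets of $[0,T)\times\mathbb R^d$.
3. $\nu$ has full support, and there are $p,C>0$ and $\epsilon\in(0,1)$ such that (C1)–(C3) below hold.

**(C1) Gaussian tail.** For all $x$, $\psi(x,1)\ge\epsilon|x|^2-C$.

**(C2) Three-ball inequality.** If $0<r\le1+|x|/4$, $R\ge r$ and $|z-x|\le R$, then
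$$\Psi(z,r)\le\psi(x,r)+C\,\big(1+N(x,r)\big)\,\Theta,\qquad \Theta=\frac{R^2}{r^2}\Big(\frac r{R\wedge\langle x\rangle}\Big)^{\epsilon}.$$

**(C3) Corridor condition.** If $0<r<|x|/2$, there is a continuous curve outside $B(x,2r)$ from $\partial B(x,2r)$ to $0$ such that
$$\Psi(z,r)\le\psi(x,r)+C\log\frac{|y-x|}r$$
for every $y$ on the curve and every $z$ with $|z-y|\le\epsilon|y-x|$.

For $R\le\langle x\rangle$ we have $\Theta=(R/r)^{2-\epsilon}$. So (C2) says that the doubling index of one ball bounds the loss of logarithmic mass around it, at a less than quadratic rate. Condition (C3) says that the mass falls at most polynomially inside a twisted cone leading to the origin.

The implication 2$\Rightarrow$1 is trivial. Below, $c,C$ denote positive constants that may change between occurrences but do not depend on points, radii, times or indices. We write $\asymp$ for a two-sided bound with such constants, and $g_v$ for the density of the centred normal law with covariance $vI$.

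## 3 Necessity of the Conditions

Let $X_T\sim\nu$ with $X$ as in (1). After rescaling time and subtracting $(1-t)X_0$, we may assume $T=1$ and $X_0=0$. For a stopping time $\tau\le1$, let $\mathbf P_\tau$ be the conditional probability given $\mathcal F_\tau$, and let $s=1-\tau$ be the remaining time.

The following estimates are classical in substance; part (iii) is the doubling property of [11]. We include proofs that cover path-dependent coefficients.

**Lemma 3.1.** There is $p>0$ such that:

(i) $\mathbf P_\tau\big[\sup_{\tau\le t\le(\tau+u)\wedge1}|X_t-X_\tau|\ge D\big]\le Ce^{-cD^2/u}$.

(ii) If $s>0$, then $\mathbf P_\tau[X_1\in B(z,\varrho)]\ge c\,(1\wedge\varrho/\sqrt s)^p\,e^{-C|X_\tau-z|^2/s}$.

(iii) If $\varrho\le D\le\sqrt s$ and $|X_\tau-z|\le D$, then
$$\mathbf P_\tau[X_1\in B(z,2D)]\le C(D/\varrho)^p\,\mathbf P_\tau[X_1\in B(z,\varrho)].$$

*Proof:* Part (i) is the exponential martingale inequality.

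For (ii), take a time interval of length $u\le1$ ending at $t_1$, and let $\varrho\le\sqrt u$. Put $l=\varrho^2+t_1-t$ and $w=(1-|X_t-z|^2/l)_+$. By Itô's formula, the drift of $l^{-p/2}w^3$ is at least
$$l^{-p/2-1}w\,\big(\tfrac p2w^2-Cw+c(1-w)\big),$$
which is nonnegative for large $p$. Hence a process starting within $\sqrt u/2$ of $z$ ends in $B(z,\varrho)$ with probability at least $c(\varrho/\sqrt u)^p$.

Now take $n=\lceil1+16|X_\tau-z|^2/s\rceil$ and $u=s/n$. Apply this estimate $n$ times along the segment from $X_\tau$ to $z$, with intermediate balls of radius $\sqrt u/4$. This proves (ii).

For (iii), let $\pi=\mathbf P_\tau[X_1\in B(z,\varrho)]$ and $D_k=2^kD$, and let $n$ be the largest index with $D_n^2\le s$. Put $Z_k=|X_{1-D_k^2}-z|$ and $e_k=\mathbb E_\tau e^{-Z_k/D_k}$. By (i), the left side of (iii) is at most $Ce_0$. For $k<n$ and any $M>0$, parts (ii) and (i) give
$$e_k\le\mathbf P_\tau[Z_k\le MD_k]+e^{-M/2}\,\mathbb E_\tau e^{-Z_k/D_{k+1}}\le C_M(D_k/\varrho)^p\pi+Ce^{-M/2}e_{k+1}.$$
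Also $e_n\le1\le C(D_n/\varrho)^p\pi$. Choose $M$ with $C2^pe^{-M/2}\le1/2$ and iterate. $\square$

Full support and (C1) follow at once.

**Proposition 3.2.** An attainable law satisfies (C3).

*Proof:* Let $B=B(x,r)$. Call a point $z$ with $D=|z-x|\ge3r/2$ *poor* if
$$\Psi(z,r)>\psi(x,r)+(p+1)\log(D/r)+M .$$
Let $\tau$ be the hitting time of $\bar B(z,c_0D)$. For small $c_0$ and all $\varrho\le r$,
$$\mathbf P_\tau[X_1\in B]\le C(D/\varrho)^p\,\mathbf P_\tau[X_1\in B(z,\varrho)]\quad\text{on }\{\tau\le1\}.$$
For $s\ge D^2$ this is Lemma 3.1(iii). For $s<D^2$, compare the upper bound $Ce^{-cD^2/s}$ from (i) with the lower bound $c(\varrho/D)^pe^{-Cc_0^2D^2/s}$ from (ii). Thus, for poor $z$,
$$\mathbf P[\tau\le1,\ X_1\in B]\le Ce^{-M}(r/D)\,\nu(B).$$

In each shell $2^j\le D/r<2^{j+1}$, choose a maximal $c_02^{j-1}r$-separated set of poor points. It has boundedly many elements. The balls $\bar B(z,c_0D)$ around the chosen points cover the balls $B(z,c_0D/4)$ around all poor points.

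For large $M$, the above probabilities for the chosen points add up to less than $\nu(B)$. Hence some path of $X$ ends in $B$ and avoids all these balls. Stop it when it first meets $\partial B(x,2r)$. If $y$ lies on this curve and $|z-y|\le c_0|y-x|/8$, then $|z-x|\ge 3r/2$ and $z$ is not poor. This is (C3). $\square$

**Proposition 3.3.** An attainable law satisfies (C2).

*Proof:* Let $B=B(x,r)$ and $N=N(x,r)$. Suppose that a stopping time $\tau$ and a number $s'>0$ satisfy $|X_\tau-x|\le2R$ on $\{\tau\le1\}$ and
$$\mathbf P[\tau\le1-s',\ X_1\in B]\ge\nu(B)/2.\tag{3}$$
Use Lemma 3.1(ii) if $s\le9R^2$, and (iii) with $D=3R$ otherwise. We obtain
$$\Psi(z,r)\le\psi(x,r)+C+p\log(R/r)+CR^2/s'.$$
Since $\Theta\ge R/r$, it suffices to achieve $R^2/s'\le C(1+N)\Theta$.

If $|x|\le4\wedge2R$, take $\tau=0$ and $s'=1$. Otherwise $|x|\ge2r$ and $2R\wedge|x|\ge c(R\wedge\langle x\rangle)$. Let $\tau(D)$ be the hitting time of $\bar B(x,D)$. For a small $c_0\le1$ and a large integer $J$, put
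$$D_i=\tfrac32\,2^{Ji}r,\qquad s_i=\frac{c_02^ir^2}{1+N},\qquad\mathcal E_i=\{\tau(D_i)\le1-s_i\}.$$

On $\{1-s_0<\tau(D_0)\le1\}$, the conditional probability of a further displacement of size $r/2$ is at most $\eta=Ce^{-c(1+N)/c_0}\le1/2$. This event therefore has probability at most $2\nu(B(x,2r))$. Consequently
$$\mathbf P[\mathcal E_0^c,\ X_1\in B]\le2\eta e^N\nu(B)\le\nu(B)/4 .$$

Now let $D_{i+1}\le|x|$. On $\mathcal E_i\setminus\mathcal E_{i+1}$, the path crosses $J$ dyadic shells in time less than $s_i$. So for some $D\in\{2D_i,4D_i,\dots,2^JD_i\}$,
$$1-2s_i<\tau(D)\le1-s_i\qquad\text{and}\qquad\tau(D/2)-\tau(D)\le s_i/J.$$
On the first event, condition on $\mathcal F_{\tau(D)}$. The second event then has probability at most $Ce^{-cJD^2/s_i}$, whereas $\{X_1\in B\}$ has probability at least $c2^{-pi}e^{-CD^2/s_i}$. Since $D^2/s_i\ge2^i$,
$$\mathbf P[\mathcal E_i\setminus\mathcal E_{i+1}]\le CJ2^{pi}e^{-(cJ-C)2^i}\nu(B).$$
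For large $J$, these bounds sum to at most $\nu(B)/4$.

Thus (3) holds with $\tau=\tau(D_i)$ and $s'=s_i$ whenever $D_i\le|x|$. The largest $i$ with $D_i\le2R\wedge|x|$ gives the required estimate, with $\epsilon=1/J$. $\square$

## 4 Steering the Surplus to a Given Target

In this section we assume (C1)–(C3) and put $\beta=2-\epsilon$. We construct the marginal distributions of the process first.

There are three building blocks. The first produces $\nu$ inside small balls on which it is doubling. The second disposes of excess mass so that it ends up below a multiple of $\nu$. The third carries mass along a corridor to a distant ball, and creates such excess on the way.

### 4.1 Flows of marginal distributions

From now on $s$ denotes the remaining time. A *flow* is a measurable family of integrable functions $\rho_s$ with constant integral, together with integrable symmetric matrix fields $A_s$, such that
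$$\int f\rho_s-\int f\rho_{s'}=\int_s^{s'}\!\!\int A_u:D^2f\;dy\,du\qquad(s<s',\ f\in C_c^\infty).\tag{4}$$
A pair $(\rho,A)$ is *positive* if $\rho\ge0$ and $A\ge0$. It is *elliptic* if moreover $c\rho I\le A\le C\rho I$. It is *bounded by* a function $h$ if $|\rho|+|A|\le h$.

Adding to an elliptic pair $(\rho,A)$ a positive pair bounded by $C\rho$ preserves ellipticity. If $\rho,\rho'$ have equal mass and $\int f\rho'-\int f\rho=\int\Gamma:D^2f$, then linear interpolation from $\rho$ to $\rho'$ over a time $u$ is a flow with $A=\Gamma/u$.

Our basic example is the posterior-mean martingale [5, 6]. Let $\mu$ be a finite measure with Gaussian tails, not carried by a hyperplane, and let $P=\mu*g_v$. Let $m(v,y)$ and $\Sigma(v,y)$ be the mean and covariance of $g_v(y-z)\mu(dz)/P(v,y)$.

Then $\nabla m=\Sigma/v$ is positive definite, so $m(v,\cdot)$ is a diffeomorphism onto its image. Both $P$ and $mP$ solve the heat equation, which gives
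$$(\partial_v-\tfrac12\Delta)\big(f(m)P\big)=-\tfrac12P\,(\Sigma/v)^2:D^2f(m).$$
Integrating in $y$, we see that
$$\rho_v(m(v,y))=\frac{P(v,y)}{\det(\Sigma/v)},\qquad A_v=\tfrac12(\Sigma/v)^2\rho_v\tag{5}$$
is a positive flow, with $\rho_v=0$ outside the image. It tends to $\mu$ as $v\downarrow0$, because the posterior mean has mean square error at most $dv$.

**Lemma 4.1.** Suppose there is an elliptic flow on $(0,s_*]$ such that $\rho_s\to\nu$ vaguely as $s\downarrow0$ and $\rho_{s_*}\asymp g_{v_0}$ for some $v_0>0$. Then statement 2 of Theorem 2.2 holds.

*Proof:* Testing (4) with expanding cut-off functions shows that the flow has mass one.

Apply (5) to $\mu=\rho_{s_*}$. Each posterior density is within constant factors of a normal density with covariance $vv_0(v+v_0)^{-1}I$. Variances are minima of mean square deviations, so $\Sigma\asymp v(1+v)^{-1}I$ and $A_v\asymp(1+v)^{-2}\rho_vI$. In the time variable $v/(1+v)$, this is an elliptic flow from the point mass at the mean to $\rho_{s_*}$.

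Join the two flows, precede them by one unit of time spent at rest, and use forward time $t\in[0,T_1]$. Let $e$ be piecewise linear, positive on $(0,T_1)$ and zero at both ends, with $e'=\eta$ on $[0,1]$ and $|e'|\le\eta$. Put
$$\tilde\rho_t=\rho_t*g_{e(t)},\qquad a(t,\cdot)=\big((2A_t+e'\rho_tI)*g_{e(t)}\big)\big/\tilde\rho_t .$$
For small $\eta$, the matrix $a$ is bounded and uniformly positive definite. It equals $\eta I$ for $t<1$ and is locally Lipschitz in space before $T_1$. Moreover $\partial_t\tilde\rho=\frac12\sum\partial_{ij}(a_{ij}\tilde\rho)$.

By [8, Theorem 2.6], a weakly continuous probability solution of this equation with bounded Borel coefficients is the family of marginals of a solution of the martingale problem for $a$. The equation with $\sigma=a^{1/2}$ has a unique strong solution, which therefore has these marginals. Finally, rescale time. $\square$

### 4.2 The scale below which the target is doubling

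**Lemma 4.2.** There is $\alpha>0$ such that:

(a) $\Psi(z,r)\le C\langle z\rangle^2+p\log(1/r)$ for $r\le1$;

(b) $N(x,r')\le C+C(r'/r)^\alpha N(x,r)$ for $r'\le r\le1+|x|/4$;

(c) $1+N(x,r)\ge c\,r^\beta\langle x\rangle^\epsilon$ for $r\le1+|x|/4$.

*Proof:* Part (a) follows from (2) and (C2) at $B(0,1)$.

Taking $z=x$ and $R=r$ in (C2) gives
$$\sum_{j=1}^nN(x,2^{-j}r)\le C(1+N(x,r))+pn\log2 .$$
Fix $n\ge2C$. Then some $j\le n$ has $N(x,2^{-j}r)\le\frac12N(x,r)+C'$. Also $N(x,r')\le C'(1+N(x,r))$ for all $r'\in[2^{-n}r,r]$. Iteration gives (b).

For (c), we may assume that $|x|$ is large and $r^\beta\langle x\rangle^\epsilon\ge1$, so that $|\log r|\le\log\langle x\rangle$. For a large fixed $M$, (C1) and (a) give $\Psi(Mx,r)-\psi(x,r)\ge|x|^2$. Now apply (C2) with $R=M\langle x\rangle$. $\square$

For a large threshold $N_*$, to be fixed below, define
$$S(y)=1\wedge\inf\{|x-y|+r:\ N(x,r)>N_*\}.$$
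This function is 1-Lipschitz. Lemma 4.2 gives $N(x,r)\le C+Cr^\alpha\langle x\rangle^2$ for $r\le1$. Together with (c), this yields
$$S(y)\ge c\langle y\rangle^{-C},\qquad S(y)\to0\quad\text{as }|y|\to\infty .\tag{6}$$
It also follows from (b) that, with $c_1>0$ independent of $N_*$,
$$S(y)<h\le1\ \Longrightarrow\ N(x',h)\ge c_1N_*\text{ and }|x'|>32\text{ for some }x'\in B(y,h).\tag{7}$$

Call $B(x,r)$ *regular* if $8r\le S(x)$. Put $\bar\nu_s(y)=s^{-d/2}\nu(B(y,\sqrt s))$.

**Lemma 4.3.** Let $D=B(x,r)$ be regular and $c_0\nu|_D\le\mu\le\nu|_D$. There is a positive flow on $(0,r^2]$ which is supported in $\bar D$, tends to $\mu$, and is bounded by $C\bar\nu_s$. On $B(x,r/2)$ it satisfies $\rho_s\ge c\bar\nu_s$ and $A_s\ge c\bar\nu_sI$. The constants depend only on $d,N_*,c_0$.

*Proof:* Balls centred in $\bar D$ with radius less than $7r$ have doubling index at most $N_*$. Consider balls centred in $\bar D$ with radius at most $r$. Their $\mu$- and $\nu$-masses are comparable, and changing the radius or centre changes these masses by at most a power of the relative change.

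Use (5) with $v\le r^2$. Let $\hat y$ be the projection of $y$ on $\bar D$, and let $\delta=|y-\hat y|/\sqrt v$. For $z\in D$, convexity gives $|z-y|^2\ge\delta^2v+|z-\hat y|^2$. For $|z-\hat y|\le\sqrt v/(1+\delta)$, we have $|z-y|^2\le(\delta^2+3)v$.

Sum over dyadic annuli around $\hat y$. Up to factors $C(1+\delta)^C$, we obtain
$$P\asymp e^{-\delta^2/2}\bar\nu_v(\hat y),\qquad|m-\hat y|\le\sqrt v,\qquad\Sigma\asymp vI,\qquad\bar\nu_v(m)\asymp\bar\nu_v(\hat y).$$
For the lower bound on $\Sigma$ in a given direction, use two balls inside $D\cap B(\hat y,\sqrt v/(1+\delta))$ whose radii and separation in that direction are comparable to $\sqrt v/(1+\delta)$.

The factor $e^{-\delta^2/2}$ absorbs all powers of $1+\delta$, which proves the upper bound. For $y\in\bar D$ we have $\delta=0$, so the lower bounds hold on $m(v,\bar D)$. Since $|m-y|\le C\sqrt v$ on $\bar D$, Brouwer's theorem shows that this set contains $B(x,r/2)$ once $C\sqrt v\le r/2$. Take $v=\eta s$ with a small constant $\eta$. $\square$

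### 4.3 Disposing of excess mass

Let $q\le1/9$ be small and $r_k=q^k$ for $k\ge1$. Define
$$\Lambda_k(y)=\sup_z\Big[\Psi(z,r_k)-\frac{|z-y|^2}{r_k^2}\Big],\qquad w_k=r_k^{-d}e^{-\Lambda_k}\,\frac{r_k}{r_k+S}.$$
Define $\Lambda_k'$ and $w_k'$ in the same way, with the penalty $2|z-y|^2/r_k^2$. The suprema are finite by Lemma 4.2(a). We shall show that a density of size $w_k$ at time $r_k^2$ can be disposed of.

Put $C_2=42(d+1)$. We have $\Lambda_k(y)\ge\Lambda_k'(y')-2|y-y'|^2/r_k^2$, and $S$ is 1-Lipschitz. Hence
$$(w_k*g_v)(y)\le Cw_k'(y')\qquad\text{for }v\le r_k^2/8,\ \ |y-y'|\le C_2r_k,\tag{8}$$
where $C$ depends only on $d$. By (2),
$$w_k'\le q^{-p-1}w_{k+1},\qquad w_k'\le\bar\nu_{r_k^2}\,r_k/S.\tag{9}$$

**Lemma 4.4.** Let $\delta_1>0$. If $q$ is small and then $N_*$ is large, the following holds. For every $x$ and $k$ there is a ball $D\subset B(x,41r_k)$ of one of two kinds:

1. $D=B(x,r_k)$, and this ball is regular;
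2. $D$ has radius $\epsilon r_k$, and $w_k'\le\delta_1w_{k+1}$ on $D$.

*Proof:* Write $r=r_k$ and suppose $S(x)<8r$. Take $x'$ from (7) with $h=8r$. Apply (C3) to $B(x',16r)$, and let $x''$ be the end of the curve on $\partial B(x',32r)$. For $|z-x''|\le2\epsilon r$,
$$\Psi(z,r)\le\psi(x',16r)+C\le\Psi(x',r)-c_1N_*+C .$$

Let $D=B(x'',\epsilon r)$ and $y\in D$. Then $\Psi(x',r)\le\Lambda_k'(y)+C$. In the supremum defining $\Lambda_{k+1}(y)$, treat $|z-y|\le\epsilon r$ and $|z-y|>\epsilon r$ separately. This gives
$$\Lambda_{k+1}(y)\le\Lambda_k'(y)+p\log(1/q)-\min\{c_1N_*-C,\ (q^{-2}-2)\epsilon^2\}.$$
Since $w_k'/w_{k+1}\le q^{-1}e^{\Lambda_{k+1}-\Lambda_k'}$, the claim follows. $\square$

**Proposition 4.5.** The following holds if $q$ is small and then $N_*$ is large. Let densities $0\le\iota_k\le C_0w_k$ of finite total mass be inserted at the times $s=r_k^2$. They can be carried to $s=0$ by a pair which is a flow between insertions and is the sum of

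- an elliptic pair, and
- a positive pair bounded by $C\bar\nu_s\mathbf 1_{\{9\sqrt s\le S\}}$.

Its density tends vaguely to a measure $\tilde\nu\le C\nu$.

*Proof:* We first describe one step. It runs from $s=r_k^2$ to $s=r_{k+1}^2$ and starts from a density $0\le\mu\le w_k$. Write $r=r_k$.

*Destinations.* Divide space into cubes of diameter $r$. To a cube with centre $x$, attach the $2d$ balls which Lemma 4.4 gives for the points $x\pm42d\,re_i$.

Equip each such ball $D$ with a probability density $\chi_D$. For the first kind, take the normalised density at time $r_{k+1}^2$ of the flow in Lemma 4.3 for $\nu|_D$. For the second kind, take the uniform density. In both cases $\chi_D\le Cr^{-d}$.

The convex hull of the $2d$ barycentres contains $B(x,r)$. So for $y$ in the cube there are measurable probability weights $\pi_D(y)$ such that $\sum_D\pi_D(y)\chi_D$ has mean $y$.

*The motion.* Divide the time interval into thirds and put $v=r^2/24$. In the first third, let $\mu$ diffuse at constant rate to $\mu'=\mu*g_v$. A small fraction $\delta$ then continues to diffuse and ends as $\delta\mu*g_{3v}$. The rest waits during the second third. In the last third it is interpolated linearly to its image under the kernel $\sum_D\pi_D(y)\chi_D$.

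The kernel preserves means. By Taylor's formula, the interpolation is a flow whose field $\Gamma$ is the integral of
$$(1-u)\,(z-y)(z-y)^\top\,\delta_{y+u(z-y)}$$
over $u\in[0,1]$ and the joint distribution of the starting point $y$ and end point $z$. That joint distribution has density at most $Cr^{-d}\mu'(y)\mathbf 1_{\{|z-y|\le C_2r\}}$. As one of $u$ and $1-u$ is at least $1/2$, we get
$$0\le\Gamma\le Cr^2\mu^*I,\qquad\text{where }\mu^*(y)=\sup_{B(y,C_2r)}\mu'.$$

Comparison of Gaussian kernels gives $\mu*g_{v'}\ge c\mu'$ for $v'\in[v,3v]$, and $\mu*g_{v'}\ge c\mu^*$ for $v'\in[2v,3v]$. Thus the diffusing fraction dominates the rest up to a constant, and the whole step is elliptic.

*The remainder.* By (8), the density arriving in balls of the second kind is at most $Cw_k'\le C\delta_1w_{k+1}$. This constant $C$ does not depend on $q$ or $N_*$. Choose $\delta_1=1/(4C)$, and then $q$ and $N_*$ as in Lemma 4.4. By (8) and (9), the diffusing fraction ends below $w_{k+1}/4$ if $\delta$ is small.

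These two parts are passed to the next step. Their sum is at most $w_{k+1}/2$. By induction, the density entering step $k$, including $\iota_k$, is at most $2C_0w_k$.

*The mass in regular balls.* A ball $D$ of the first kind receives mass $t_D\nu(D)$, where $t_D\le Cr_k/S(y)$ for $y\in D$, by (8) and (9). Let this mass follow $t_D$ times the flow of Lemma 4.3, so that it ends as $t_D\nu|_D$.

In each step a point $y$ lies in boundedly many such balls, and only if $7r_k\le S(y)$. Therefore $\sum_{k,D}t_D\mathbf 1_D\le C$. These flows form the positive pair in the statement, and $\tilde\nu=\sum t_D\nu|_D$.

The density of the elliptic pair during step $k$ is at most $Cw_k'$. By (9), it tends to zero in $L^1$ on compact sets. $\square$

### 4.4 Carrying mass into the tails

Choose a maximal disjoint family of balls $B(x,S(x)/50)$. Let $\mathcal W$ consist of the concentric balls $Q=B(x,\ell)$ with $\ell=S(x)/8$. They are regular. Since $S$ is 1-Lipschitz, they have bounded overlap, the balls $B(x,\ell/2)$ cover $\mathbb R^d$, and $7\ell\le S\le9\ell$ on $\bar Q$. By (6), the number of centres in $B(0,t)$ grows at most polynomially.

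In this subsection $Q=B(x,\ell)\in\mathcal W$ and $|x|$ is large. Put $\lambda=\psi(x,\ell)$ and $h_j=9\cdot2^j\ell$. The next lemma turns (C3), which permits a loss of mass along the corridor, into a gain.

**Lemma 4.6.** Let $N_*$ be large. There are an index $m$ with $h_m\asymp|x|$, numbers $1=E_0,E_1,\dots,E_m$, and consecutive polygonal lines $\gamma_0,\dots,\gamma_m$ ending at $0$, with the following properties. Write $s_j=h_j^2/E_j$.

(a) $\gamma_j$ lies in $B(x,Ch_j)$ and has length at most $Ch_j$.

(b) $(1+c)E_j\le E_{j+1}\le2^\beta E_j$, and $s_m\asymp1$.

(c) For $y\in\gamma_j$ and all $z\in\mathbb R^d$,
$$\Psi(z,\ell)\le\lambda-E_j+C(1+j)+C|z-y|^2/s_j.\tag{10}$$

*Proof:* *The path.* Let $L=16/\epsilon$, and let $m$ be the first index with $h_m\ge|x|/(8L)$. Take $x_0\in B(x,h_0)$ from (7).

Given $x_j$, apply (C3) to $B(x_j,2h_j)$. If $j<m$, follow the curve from the sphere until its distance from $x_j$ first equals $Lh_j$, and call that point $x_{j+1}$. If $j=m$, follow it to the origin. For $j\le m$ we have $|x_j-x_0|\le Lh_j$ and $|x_j|\ge|x|/2>Lh_j$, so the construction is possible.

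For $y$ on the last arc, (C1), (C3) and Lemma 4.2(a) give $\epsilon|y|^2\le C|x|^2+C\log\langle y\rangle$. So for every $j\le m$, the $j$-th arc stays within $Ch_j$ of $x_j$.

Write $\psi_j=\psi(x_j,h_j)$ and $N_j=N(x_j,h_j)$. By (C3),
$$\Psi(z,2h_j)\le\psi_j-N_j+C\tag{11}$$
for $z$ within $4\epsilon h_j$ of the $j$-th arc. If $j<m$, this also holds for $|z-x_{j+1}|\le8h_{j+1}$.

*The gain.* Put $G_j=N_0+\dots+N_{j-1}$. Then (11) gives $\psi_j\le\psi_0-G_j+Cj$. On the other hand, (2) and (C2) give
$$\psi_0-pj\log2\le\Psi(x_0,h_j)\le\psi_j+C(1+N_j).$$
Hence $G_j\le C(1+j+N_j)$, with $C$ independent of $N_*$. Since $G_1\ge c_1N_*$, induction shows that $G_{j+1}\ge(1+1/(2C))G_j$ and $G_1\ge4$ if $N_*$ is large. We now fix $N_*$, and later constants may depend on it. In particular, (C2) at $Q$ gives $\psi_0\le\lambda+C$.

Define $E_j=\min(2^\beta E_{j-1},G_j)$ for $j\ge1$. The ratio bounds in (b) follow.

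Let the $j$-th path be the radial segment from $x_j$ to the start of the $j$-th arc, followed by that arc. Cover it by boundedly many balls of radius $\epsilon h_j$ centred on it, and join centres of overlapping balls. This yields a polygon $\gamma_j$ with the same end points, which satisfies (a) and stays within $2\epsilon h_j$ of the path.

*Proof of (10).* For $j=0$, use (C2) at $Q$. For $j\ge1$ and $|z-y|\le2\epsilon h_j$, use (2) and (11) with the indices $j-1$ and $j$.

For the remaining $z$, note that $E_j$ equals $2^{\beta j}$ or $2^{\beta(j-i-1)}G_{i+1}$ for some $i<j$. Accordingly, let $B(x',h')$ be $Q$ or $B(x_i,h_i)$. In both cases
$$\big(1+N(x',h')\big)(h_j/h')^\beta\le CE_j,\qquad\psi(x',h')\le\lambda+C(1+j).\tag{12}$$
Apply (C2) to this ball with $R=Ch_j+|z-y|$. Since $R\wedge\langle x'\rangle\ge h_j$, we get
$$\Psi(z,\ell)\le\lambda+C(1+j)+CE_j\big(1+|z-y|^2/h_j^2\big).$$
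For $|z-y|>2\epsilon h_j$ this implies (10).

Finally, (12) and Lemma 4.2(c) give $E_m\ge c|x|^2$. Taking $y=z=0$ in (10) gives $E_m\le\lambda+C(1+m)$, which is at most $C|x|^2$ by (6) and Lemma 4.2(a). Hence $s_m\asymp1$. $\square$

Fix $s_*\ge1$ with $s_*\ge2s_m$ for all these balls, and put $a_0=\ell^{-d}\nu(Q)$.

**Proposition 4.7.** There is $\kappa>0$ with the following property. For each such $Q$ there are $k=k(Q)$ with $c\ell\le r_k\le\ell/2$ and an elliptic flow $(\rho^Q,A^Q)$ on $[r_k^2,s_*]$ satisfying (a)–(c). All constants are independent of $Q$.

(a) $\rho^Q_{s_*}=M_Qg_{\kappa s_*}$ and $\rho_s^Q\ge\frac12M_Qg_{\kappa(2s_*-s)}$, where $0<M_Q\le Ce^{-c|x|^2}$.

(b) $\rho^Q_{r_k^2}(y)\le Cw_k(y)\,(1+|y-x|/\ell)^{-d-1}$.

(c) There are points $y_0,\dots,y_{n_*}=0$ with $|y_n-x|\le C2^n\ell$ such that:

- $\rho^Q_s(y)\ge ca_0e^{-C|y-x|^2/\ell^2}$ for $s\le2\ell^2$;
- $\rho_s^Q\ge8^na_0$ within distance $\ell$ of the segment $[y_n,y_{n+1}]$, for $s\le2\ell^2$;
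- $\rho_s^Q\ge8^{n_*}a_0$ on $B(0,2)$, for all $s$.

*Proof:* We shall choose $\kappa\le1$ small and then an integer $J$ large.

Divide each $\gamma_j$ into $J$ parts of equal length. This gives points $y_n$ for $0\le n\le n_*=(m+1)J$. Write $j=\lfloor n/J\rfloor\wedge m$, so that $y_n\in\gamma_j$ and $|y_{n+1}-y_n|\le Ch_j/J$.

Put $s_{m+1}=2s_m$. All ratios $s_{j+1}/s_j$ lie in $[2^\epsilon,4]$. Define $t_n$ by $t_{jJ}=s_j$ and linear interpolation. For $s<t_n$ put
$$v_n(s)=\kappa\big[(t_n-s)+\min\{t_n,J^2(t_n-s)\}\big].$$
Then $\kappa\le-v_n'\le\kappa(1+J^2)$ and $v_n\le8\kappa s_j$. If $J$ is large, also $v_{n+1}(s)\ge\kappa s_j$ for $s\le t_n$.

*The pieces.* Let $\xi_n=|y-y_n|^2/(2v_n)$. For amplitudes $a_n$ to be chosen, put
$$\phi_n=a_nv_ne^{-\xi_n},\qquad U_n=a_n(1+\xi_n)e^{-\xi_n}$$
for $s<t_n$, and set both equal to zero for $s\ge t_n$. Then
$$\rho^n=\Delta\phi_n=a_n(2\xi_n-d)e^{-\xi_n},\qquad A^n=-\partial_s\phi_n\,I=|v_n'|\,U_nI$$
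is a signed flow of mass zero. It satisfies
$$U_n-(d+1)a_n\mathbf 1_{\{\xi_n\le d+1\}}\le\rho^n\le2U_n.\tag{13}$$

We let the next piece cover the negative part. For $s<t_n$, we have $\xi_{n+1}\le C\kappa^{-1}(1+E_j/J^2)$ on $\{\xi_n\le d+1\}$ and within distance $\ell$ of $[y_n,y_{n+1}]$. Define
$$a_{n+1}=a_n\exp\big(C_3\kappa^{-1}(1+E_j/J^2)\big).$$
Here $C_3$ is independent of $\kappa$ and $J$. It is chosen so large that $a_{n+1}\ge8a_n$, and that $U_{n+1}\ge2(d+1)a_n$ on those two sets.

Finally, add the heat flow $\rho^*_s=M_Qg_{\kappa(2s_*-s)}$. Take $M_Q=Ca_{n_*}$ with $C$ so large that $\rho^*\ge2(d+1)a_{n_*}$ on $B(0,2)$ and on $\{\xi_{n_*}\le d+1\}$.

Let $(\rho^Q,A^Q)$ be the sum of all these flows, and let $U=\rho^*+\sum_nU_n$. By (13), $U/2\le\rho^Q\le2U$, and $A^Q\asymp UI$. So the flow is elliptic and (c) holds.

*The upper bound.* Let $k$ be the first index with $r_k\le c_4\ell$. If the constant $c_4$ is small, (10) and $s_j\ge81\ell^2$ give
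$$\Lambda_k(y)\le\lambda-E_j+C(1+j)+C_4|y-y_n|^2/s_j ,$$
with $C_4$ independent of $\kappa$ and $J$. Choose $\kappa$ so small that
$$U_n\le Ca_ne^{-(C_4+1)|y-y_n|^2/s_j}.$$
Since $s_m\asymp1$, we can also arrange that $\rho^*$ obeys the bound for $n=n_*$.

The numbers $E_j$ grow geometrically, so
$$\log(a_n/a_0)\le C\kappa^{-1}\big(J(1+j)+E_j/J\big).$$
Fix $J$ so large that the term containing $E_j$ is at most $E_j/2$. Then
$$U_ne^{\Lambda_k}\le C\ell^{-d}\exp\big(C(1+j)-E_j/2-|y-y_n|^2/s_j\big).$$

Now $E_j\ge(1+c)^j$ and $1+|y-x|/\ell\le C2^j(1+|y-y_n|/\sqrt{s_j})$. Summing over $n$, we find
$$Ue^{\Lambda_k}\le C\ell^{-d}(1+|y-x|/\ell)^{-d-2}.$$
As $S(y)\le8\ell+|y-x|$, this proves (b).

At $s=s_*$ only $\rho^*$ is present. Using $E_m\le\lambda+C(1+m)$, we get $M_Q\le C\ell^{-d}e^{C(1+m)-E_m/2}$. Here $E_m\ge c|x|^2$, while $m+\log(1/\ell)\le C\log|x|$ by (6). This proves (a). $\square$

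### 4.5 Meeting the target exactly

*Proof of 3$\Rightarrow$2 in Theorem 2.2:* Add the flows of Proposition 4.7. Their total mass is finite. The balls with $k(Q)=k$ have $cr_k$-separated centres, so
$$\iota_k=\sum_{k(Q)=k}\rho^Q_{r_k^2}\le Cw_k .$$
Continue these densities by Proposition 4.5. We obtain a flow on $(0,s_*]$ which ends in a measure $\tilde\nu\le C\nu$. Multiply it by a constant $\theta>0$ such that $\theta\tilde\nu\le\nu/2$.

It remains to produce $\nu-\theta\tilde\nu$. Write this measure as $\sum_{Q\in\mathcal W}\mu_Q$, sharing it equally among the balls that contain each point. Then $c\nu|_Q\le\mu_Q\le\nu|_Q$. Use Lemma 4.3 for $\mu_Q$ on $(0,\ell^2]$. Its density $\zeta_Q$ at time $\ell^2$ is supported in $\bar Q$ and is at most $Ca_0$. We must supply this density at earlier dates.

Let $n_0$ be a large integer and suppose that $n_*>n_0$. Let $\gamma$ be the polygon from $0$ through $y_{n_*-1},\dots,y_{n_0}$ and then straight to $x$, and let $e=x/|x|$. Differentiate $f(\gamma)+\nabla f(\gamma)\cdot(x-\gamma)$ along $\gamma$, and apply Taylor's formula on $[0,e]$. This gives
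$$f(x)-(1-|x|)f(0)-|x|f(e)=\int D^2f(\gamma)[\dot\gamma,x-\gamma]\,du-|x|\int_0^1(1-u)D^2f(ue)[e,e]\,du .$$
Apply this identity to $f(\cdot+z-x)$ and integrate against $\zeta_Q(z)\,dz$. The result is
$$\int f\zeta_Q-\int f\zeta_Q^0=\int\Gamma_Q:D^2f .$$
The signed density $\zeta_Q^0$ has the same mass as $\zeta_Q$, is supported in $B(0,2)$, and satisfies $|\zeta_Q^0|\le C|x|a_0$. The field $\Gamma_Q/\ell^2$ is a sum of three types of terms:

- The last segment gives a positive semidefinite term, because $\dot\gamma$ points towards $x$ there. It is at most $C4^{n_0}a_0$ and is supported in $B(x,C2^{n_0}\ell)$.
- Each segment $[y_n,y_{n+1}]$ with $n\ge n_0$ gives a term of size at most $C4^na_0$, supported within distance $\ell$ of it.
- The integral over $[0,e]$ gives a term supported in $B(0,2)$, of size at most $C|x|\ell^{-2}a_0\le C4^{n_*}a_0$.

Extend the flow of $\mu_Q$ as follows. It rests at $\zeta_Q^0$ for $2\ell^2\le s\le s_*$, and passes linearly to $\zeta_Q$ as $s$ decreases to $\ell^2$.

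By Proposition 4.7(c), the density $\zeta_Q^0$ and the terms of the last two types are together bounded by $C2^{-n_0}\rho^Q$. Fix $n_0$ so large that they change $\theta\rho^Q$ and $\theta A^Q$ by at most one half. The contributions of $\zeta_Q$ and of the last segment are positive and bounded by a constant times $\rho^Q$.

This treats all but finitely many $Q\in\mathcal W$. For each remaining ball, let the flow rest at $\zeta_Q$ for $\ell^2\le s\le s_*$. For $s\ge\ell^2/4$ these flows are positive, bounded and compactly supported. By Proposition 4.7(a), they are then bounded by a constant times $\rho^{Q'}$, for one fixed ball $Q'$ of sufficiently small radius.

Now add everything. To check ellipticity, only the flows taken from Lemma 4.3 remain to be considered.

- On $\{9\sqrt s\le S(y)\}$, their sum is positive and bounded by $C\bar\nu_s$. The point $y$ lies in some $B(x,\ell/2)$ with $\ell\ge\sqrt s$, whose flow supplies the matching lower bounds. So their sum is elliptic there.
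- Elsewhere the positive pair of Proposition 4.5 vanishes. The flow of $\mu_Q$ from Lemma 4.3 can be non-zero only for $y\in\bar Q$ and $7\ell/9<\sqrt s\le\ell$. There it is bounded by $Ca_0$, and so by $C\rho^Q$, or by $C\rho^{Q'}$ for the finitely many exceptions.

The total flow is therefore elliptic. At $s=s_*$ its density is comparable to $g_{\kappa s_*}$. As $s\downarrow0$, the flows $\rho^Q$ that are still running, and the extensions they dominate, have vanishing total mass. Hence the density tends vaguely to $\theta\tilde\nu+\sum_Q\mu_Q=\nu$. Lemma 4.1 completes the proof. $\square$

## 5 Consequences for the Choice of a Target

### 5.1 Invariance and smooth targets

A bi-Lipschitz image of an Itô process need not be a semimartingale. Nevertheless, the class of terminal laws is invariant.

**Corollary 5.1.** Let $\nu$ be attainable. Then so is every probability measure $\nu'$ with $c\nu\le\nu'\le C\nu$, and so is the image of $\nu$ under every bi-Lipschitz homeomorphism $F$ of $\mathbb R^d$.

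*Proof:* In the first case $\psi$, $\Psi$ and $N$ change by bounded amounts.

In the second case we may translate so that $F(0)=0$. Denote the quantities of the image law by primes. Condition (C1) clearly carries over.

Given $B(x',r)$, put $\tilde r=r/M$ with a large constant $M$. Cover $F^{-1}(B(x',r))$ by boundedly many balls of radius $\tilde r$ centred in it, and let $B(x,\tilde r)$ be the heaviest. Then $F(B(x,2\tilde r))\subset B(x',2r)$, and
$$\psi(x,\tilde r)\le\psi'(x',r)+C,\qquad N(x,\tilde r)\le N'(x',r)+C,\qquad\Psi'(F(z),r)\le\Psi(z,\tilde r).$$
If $r\le1+|x'|/4$, then $\langle x\rangle\asymp\langle x'\rangle$, so (C2) carries over.

For (C3), take the image of the curve for $B(x,\tilde r)$, from the origin until it first meets $\partial B(x',2r)$. Along this part $|F(y)-x'|\asymp|y-x|$, so (C3) holds with a smaller $\epsilon$. $\square$

**Corollary 5.2.** Let $\nu(dx)=e^{-V(x)}dx$ be a probability measure, where $V\in C^2$ has a bounded Hessian. Then $\nu$ is attainable if and only if
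$$\liminf_{|x|\to\infty}|\nabla V(x)|/|x|>0.$$

*Proof:* We have $N(x,r)\le C(1+r|\nabla V(x)|+r^2)$. Compare this with Lemma 4.2(c) for $r=\delta|x|$ and small $\delta$. Since $\beta<2$, the condition is necessary.

Conversely, assume the condition and take $p=d$. Jensen's inequality on balls gives $\Psi(z,r)\le V(z)+d\log^+(1/r)+C$. In particular, $V$ is bounded below.

From any point $x'$, follow the steepest descent of $V$ until it enters a fixed large ball, and then go straight to $0$. Since $|\nabla V(y)|\ge c|y|$ outside that ball, every point $y$ of this curve satisfies
$$V(y)\le V(x')-c|y-x'|\,(|x'|+|y|)+C.\tag{14}$$
Taking $y=0$ gives (C1).

Now let $x'$ minimise $V$ on $\bar B(x,r)$. Then
$$\Psi(z,r)-\psi(x,r)\le V(z)-V(x')+d\log^+r+C.\tag{15}$$
Take the curve from $x'$ after its last exit from $B(x,2r)$. Let $y$ lie on it and $|z-y|\le\epsilon|y-x|$, with $\epsilon$ small. Since $|\nabla V|\le C\langle\cdot\rangle$, (14) gives $V(z)-V(x')\le C-cr^2$. Together with (15), this is (C3).

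Let $r\le1+|x|/4$. For large $|x|$, apply (14) at a point with $|y-x'|=r/2$; this gives $N(x,r)\ge cr|x|-d\log^+r-C$. Hence $1+N(x,r)\ge cr\langle x\rangle$ for all $x$. For $|z-x|\le R$ and $R\ge r$, the right side of (15) is at most
$$C+CR(\langle x\rangle+R)\le C(1+r\langle x\rangle)\,\Theta .$$
This is (C2). $\square$

**Example 5.3.** Let $V$ be smooth, with $V(x)=|x|^2\big(2+\sin(k\log|x|)\big)+\text{const}$ for $|x|\ge1$. For every $k$, the density $e^{-V}$ is smooth and lies between multiples of two normal densities. Its radial derivative gives
$$|\nabla V(x)|=|x|\,|4+2\sin u+k\cos u|,\qquad u=k\log|x|.$$
So the law is attainable exactly when $|k|<2\sqrt3$. $\blacksquare$

### 5.2 Reinsurance and dividends

Consider $d$ insurers who share $d$ independent portfolios in the diffusion approximation. Insurer $i$ retains the share $\mathbf B_t^{ij}\ge0$ of portfolio $j$, where $\sum_i\mathbf B_t^{ij}\le1$, and the rest is ceded. Dividends are paid at rates $\mathbf c_t\in[0,\xi]^d$, with $\xi>0$. The joint surplus satisfies
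$$dX_t=(\mathbf B_t\mathbf m-\mathbf k-\mathbf c_t)\,dt+\mathbf B_t\bar\sigma\,dW_t .$$
Here $\mathbf m\in(0,\infty)^d$ contains the reinsurance loadings, $\mathbf k$ is a fixed cost vector, and $\bar\sigma$ is a positive diagonal matrix. For $d=1$, this combines the two controls of [4]. As there, the process is not stopped at ruin.

Call a strategy *non-degenerate* if it is progressively measurable for the Brownian filtration and $\mathbf B_t^{-1}$ is uniformly bounded.

**Corollary 5.4.** Fix the horizon, the initial capital and all model parameters. Some invertible affine image of $\nu$ is the terminal law under a non-degenerate strategy if and only if $\nu$ satisfies statement 3 of Theorem 2.2.

*Proof:* A non-degenerate strategy gives a process of the form (1). Attainability is affine invariant, so the condition is necessary.

Conversely, let $dY=\sigma(t,Y)\,dW$ be the martingale of Theorem 2.2. We may replace $\sigma$ by the Cholesky factor of $\sigma\sigma^\top$, multiplied on the right by a fixed orthogonal matrix with first row $d^{-1/2}(1,\dots,1)$. This changes neither the law of $Y$ nor strong solvability. The entries of the first row of $\sigma$ are now bounded below by a positive constant.

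Put $H=\delta(\mathbf 1e_1^\top+\delta I)$, which is invertible. Define $\mathbf B=H\sigma\bar\sigma^{-1}$ and $\mathbf c=\mathbf B\mathbf m$. For small $\delta>0$, all entries of $\mathbf B$ are positive and small, and $\mathbf B^{-1}$ is bounded. So the strategy is admissible and non-degenerate, and
$$X_T=X_0-\mathbf kT+H(Y_T-Y_0).\qquad\square$$

## 6 Conclusions

Conditions (C1)–(C3) describe all terminal laws of uniformly elliptic Itô processes with bounded drift and a deterministic starting point, in every dimension. They involve only the masses of balls. For the insurance model, they identify the affine families that can take the place of the normal family under non-degenerate, continuously adjusted strategies.

The result does not give the best ellipticity bounds for a particular target. It also does not cover strategies that may cede all the risk, or that change only finitely often. These questions, and the minimisation of the ruin probability over the strategies that reach a given law, are not settled here.
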